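# Limits of Correlation-Plan Relaxations for Optimal Nash Equilibria in Multiplayer Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for optimal Nash Equilibria (NEs) depend on convex relaxations of products of mixed strategies. For games with $n\ge3$ players and $m$ actions each, the algorithm CRM of Zhang, An, and Subrahmanian builds its relaxation from correlation plans for at most $n-1$ players. These have about $nm^{n-1}$ entries, whereas a plan for all players has $m^n$. We ask how much tighter a game-independent relaxation can be while remaining smaller than that plan. We measure tightness by the *gap*, the worst factor by which a nonnegative linear objective is overestimated.

For $n\ge5$ and large $m$, CRM's gap is exactly $n$, and adding linear equations reduces it to $n/2$. Our main result is that further improvement costs almost as much as the plan for all players. For an absolute constant $C$, every linear relaxation with at most $(\varepsilon/n)^Cm^n$ inequalities has gap at least $(1-\varepsilon)n/2$. The same holds for semidefinite relaxations, with a loss of three logarithmic factors in the size. We also show that an exact linear description of the convex hull needs exactly $m^n$ inequalities.

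## 1 Introduction

An NE that optimizes an objective, such as social welfare, can be found by mixed-integer programming [2]. With three or more players, the program contains products of probabilities, and a global solver obtains its bounds by relaxing them. Zhang, An, and Subrahmanian [1] represent these products by correlation plans and impose marginalization relations between the plans. They prove that the resulting relaxation $\mathcal T$ lies strictly inside the standard McCormick relaxation, and their algorithm CRM is much faster in experiments. To keep the program small, CRM has no plan for all $n$ players.

In this paper, we study how far $\mathcal T$ can be tightened. One could choose other collections of plans, add cutting planes and auxiliary variables, or add semidefinite constraints. There appears to be room for this, since a plan for all players has $m/n$ times as many entries as the plans that CRM uses to compute payoffs.

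We find that the worst-case gain from any such game-independent change is essentially a factor of two, unless the relaxation is nearly as large as the plan for all players. In the table, $C$ is an absolute constant, $3\le k\le n$, and $0<\varepsilon<1$.

| Relaxation | Size $r$ | Gap |
|---|---|---|
| CRM, for $n\ge5$ and large $m$ | about $nm^{n-1}$ | $n$ |
| Pairwise consistent plans, for $m\ge2n$ | $nm^{n-1}$ | $n/2$ |
| Any linear relaxation | $r\le(\varepsilon/k)^Cm^n$ | $\ge(1-\varepsilon)k/2$ |
| Any semidefinite relaxation | $r\log^3(2r)\le(\varepsilon/k)^Cm^n$ | $\ge(1-\varepsilon)k/2$ |
| Plan for all players | $m^n$ | $1$ |

There are two challenges in proving the lower bounds. First, they must separate $m^{n-1}$ from $m^n$, so the argument can lose almost nothing in the exponent. Second, they must reach the exact ratio $n/2$ while losing only a polynomial factor in $n$. We meet both by splitting the players into three groups in $O(\log(n/\varepsilon))$ different ways and placing one constant-size gadget on each split. Consequently, the number of players need not be fixed, and the power of the logarithm is three for every $n$.

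## 2 Preliminaries

Let $N=\{1,\dots,n\}$, with $n\ge3$, be the set of players. Player $i$ has a finite action set $A_i$ and a payoff function $u_i$ on $A=\times_iA_i$. We write $-i=N\setminus\{i\}$ and $A_S=\times_{i\in S}A_i$. Unless stated otherwise, $|A_i|=m\ge2$. Logarithms have base 2. Expectations over a finite set are uniform.

A *correlation plan* $x_S$ is a probability distribution on $A_S$. Expected payoffs depend only on the tuple $x=(x_{-i})_{i\in N}$, so we project all feasible sets onto these coordinates. Let $\mathcal M$ be the set of tuples induced by independent mixed strategies, and let $e(a)\in\mathcal M$ be the tuple of a pure profile $a$. The convex hull $\mathcal P$ of $\mathcal M$ consists of the tuples of marginals of distributions on $A$.

**Definition 1.** A *relaxation* is a set $\mathcal Q\supseteq\mathcal M$, given as an affine image of
$$\{(\zeta,Y^1,\dots,Y^\ell)\in\mathcal A:\ Y^1,\dots,Y^\ell\succeq0\}.$$
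Here $\mathcal A$ is an affine space, $\zeta$ is a vector of free variables, $\ell\ge1$, and $Y^j$ is a symmetric matrix of order $r_j$. The *size* of $\mathcal Q$ is $r=\sum_jr_j$, and its *weighted size* is
$$w(\mathcal Q)=\sum_j r_j\log^3(2r_j)\ \le\ r\log^3(2r).$$
The relaxation is *linear* if every $r_j=1$. In that case both sizes equal the number of inequalities.

A relaxation may depend on the action sets but not on the payoffs. Equations and free variables are not counted.

**Definition 2.** The *gap* of $\mathcal Q$ is
$$\operatorname{gap}(\mathcal Q)=\sup_{f}\ \frac{\sup_{x\in\mathcal Q}\sum_i\langle f_i,x_{-i}\rangle}{\max_{a\in A}\sum_if_i(a_{-i})},$$
where $f$ ranges over nonzero tuples of functions $f_i:A_{-i}\to\mathbb R_{\ge0}$.

In the game $u_i(a)=f_i(a_{-i})$, every profile is an NE. The denominator is then the optimal NE welfare, and the numerator is the bound that $\mathcal Q$ gives for it.

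A *binary collection* $\mathcal N$ [1] is a family of proper subsets of $N$, each of size at least two, that contains every $-i$. Each member is split into two disjoint *children*, which are members or singletons. The relaxation $\mathcal T(\mathcal N)$ has a plan for each member and each singleton. It requires the marginals of each plan on its children and on its individual players to equal the corresponding plans (Eqs. (2), (11), and (12) of [1]).

Finally, let $\mathcal S$ be the set of tuples of plans with common one-player marginals $x_1,\dots,x_n$. For $\mathcal Q\subseteq\mathcal S$, *Program* $\mathbf T(\mathcal Q)$ optimizes an objective subject to
$$x\in\mathcal Q,\qquad v_i=\max_{a_i}\langle u_i(a_i,\cdot),x_{-i}\rangle,\qquad x_i(a_i)>0\ \Rightarrow\ \langle u_i(a_i,\cdot),x_{-i}\rangle=v_i. \tag{1}$$
For $\mathcal Q=\mathcal T(\mathcal N)$, this is Program $\mathbf T$ of [1]: the bilinear constraints are removed, and the binary variables remain integral. Every NE, with its payoffs $v_i$, is feasible.

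## 3 Tightening the Relaxation

We first compute the gap of every binary collection and give linear relaxations that improve on CRM. We then bound the gap of all relaxations and apply the bound to Program $\mathbf T$. Proofs are in the Appendix.

### 3.1 The Gap of a Binary Collection

**Example 1.** Let three players choose bits, and let $f_i=1$ when the other two bits differ and $f_i=0$ otherwise. No profile has welfare above 2. Now let each $x_{-i}$ be uniform on the two unequal pairs. All one-player marginals agree, so this tuple is in $\mathcal T$, and it has welfare 3.

For $n\ge4$, call $i$ and $j$ *partners* if $N\setminus\{i,j\}$ is a child of both $-i$ and $-j$. The set $-i$ has at most one child of size $n-2$, so each player has at most one partner. Let $\nu(\mathcal N)$ be the number of partner pairs.

**Theorem 1.** *For $n\ge4$, we have $\operatorname{gap}(\mathcal T(\mathcal N))\le n-\nu(\mathcal N)$, with equality if $m\ge2^{n(n-1)/2}$.*

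For $n\ge5$, CRM (Algorithms 3 and 4 of [1]) splits each $-i$ into two sets of size at least two. Hence $\nu=0$, and the gap is $n$ for large $m$. The bound $n$ already holds when the plans are unrelated probability distributions. The vanilla collection of [1] has $\nu=1$.

### 3.2 Two Tighter Linear Relaxations

Let $\mathcal L$ be the set of tuples of plans in which every two plans $x_{-i},x_{-j}$ have the same marginal on $N\setminus\{i,j\}$. These equations can be added to CRM without new variables or bilinear terms. For $n=3$, $\mathcal L$ is CRM's relaxation.

To use more inequalities, divide $A_n$ into $\lceil m/s\rceil$ classes of at most $s$ actions. Let $\mathcal L_s$ consist of the $x\in\mathcal L$ that become the marginals of one joint distribution when player $n$'s action is replaced by its class.

**Theorem 2.**

1. *The relaxation $\mathcal L$ has size $nm^{n-1}$ and is contained in every $\mathcal T(\mathcal N)$. Its gap is at most $n/2$, with equality if $m\ge2n$.*
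2. *The relaxation $\mathcal L_s$ has size $(n+\lceil m/s\rceil)m^{n-1}$ and gap at most $\min\{n/2,s\}$.*

### 3.3 A Lower Bound for All Relaxations

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $3\le k\le n$ and $0<\varepsilon<1$, and let the action sets have arbitrary sizes. If a relaxation satisfies*
$$w(\mathcal Q)\le(\varepsilon/k)^C|A|,$$
*then there are functions $f_i:A_{-i}\to\{0,1\}$, for $i\le k$, and a point $x\in\mathcal Q$ such that*
$$\max_{a\in A}\sum_{i\le k}f_i(a_{-i})\le2\qquad\text{and}\qquad\sum_{i\le k}\langle f_i,x_{-i}\rangle\ge(1-\varepsilon)k.$$
*In particular, $\operatorname{gap}(\mathcal Q)\ge(1-\varepsilon)k/2$.*

With $k=n$, this matches the gap of $\mathcal L$. Varying $k$ shows that, until the gap reaches order $n$, it is polynomially related to the factor saved in size.

**Corollary 1.** *For $2nm^{n-1}\le r\le m^n$, the infimum $\gamma(r)$ of the gaps of linear relaxations of size at most $r$ satisfies*
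$$\tfrac1{12}\min\{n,(m^n/r)^{1/C}\}\ \le\ \gamma(r)\ \le\ \min\{n/2,\ 5m^n/r\}.$$

The construction for Theorem 3 starts from a signed density on three coordinates. It passes every test given by the square of a sum of two-coordinate functions, but its pairwise marginals come from no distribution.

**Lemma 1.** *There are a finite set $B=B_1\times B_2\times B_3$ and real functions $\mu,\psi_1,\psi_2,\psi_3$ on $B$ with the following properties. Let $V$ be the span of the functions that depend on at most two coordinates.*

1. *$\mathbb E\mu=1$, and $\mathbb E\mu h^2\ge0$ for all $h\in V$.*
2. *Each $\psi_g$ is independent of coordinate $g$, and $\mathbb E\mu\psi_g=0$.*
3. *$\psi_1+\psi_2+\psi_3\ge3$ everywhere.*

We fix this gadget once. Algorithm 1 amplifies it by testing each triple of players on the splits that separate all three.

> **Algorithm 1** Generate random payoffs
>
> 1. **Input:** maps $\chi_1,\dots,\chi_t:N\to\{1,2,3\}$ such that, for each triple $J\subseteq\{1,\dots,k\}$, the set $R_J=\{\tau:\chi_\tau\text{ is injective on }J\}$ has at least $t/9$ elements.
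> 2. For each $\tau$, each $g\in\{1,2,3\}$, and each joint action of the group $\chi_\tau^{-1}(g)$, draw an independent uniform *label* in $B_g$. An empty group has one joint action.
> 3. For $a\in A$, let $\beta^\tau(a)\in B$ consist of the labels of the restrictions of $a$ to the three groups of $\chi_\tau$.
> 4. For $i\le k$, set $f_i(a)=1$ if $\sum_{\tau\in R_J}\psi_{\chi_\tau(i)}(\beta^\tau(a))<|R_J|$ for every such triple $J\ni i$. Otherwise set $f_i(a)=0$.
> 5. **Output:** $f_1,\dots,f_k$ and the signed weights $\Theta(a)=\prod_\tau\mu(\beta^\tau(a))$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, for $0<\eta\le1/2$ and $t=\lceil C_0\log(k/\eta)\rceil$, the input maps exist. For every choice of labels, $f_i$ is independent of $a_i$ and $\sum_if_i\le2$. Moreover, $\mathbb E[\Theta(a)f_i(a)]\ge1-\eta$ for all $a\in A$ and $i\le k$.*

The weights $\Theta(a)$ may violate the constraints of $\mathcal Q$. The next lemma repairs one constraint at a cost that does not depend on $|A|$.

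**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds with the parameters of Lemma 2. For any fixed matrices $Y_a\succeq0$ of order $r$, indexed by $a\in A$, there are numbers $y_a\ge0$, depending on the labels, such that*
$$\sum_a(\Theta(a)+2\eta+y_a)Y_a\succeq0\quad\text{always},\qquad \mathbb E\sum_ay_a\le(k/\eta)^{C_1}\,r\log^3(2r).$$

For an exact linear description, not even one inequality can be saved.

**Theorem 4.** *For all $n\ge3$ and $m\ge2$, the minimum size of a linear relaxation equal to $\mathcal P$ is $m^n$.*

### 3.4 Consequences for Optimal Nash Equilibria

When players' own actions affect their payoffs, the equilibrium conditions turn a constant gap into an almost maximal error.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every relaxation $\mathcal Q\subseteq\mathcal S$ with $w(\mathcal Q)\le cm^n$ and every $\delta\in(0,1)$, some game with payoffs in $[0,1]$ has the following properties.*

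1. *Every feasible solution of Program $\mathbf T(\mathcal P)$, and hence every NE, has $v_i\le\delta$ for all $i$.*
2. *Program $\mathbf T(\mathcal Q)$ has a feasible solution with $v_i\ge1-\delta$ for all $i$.*

Theorem 5 of [1] shows that the bilinear constraints are necessary by scaling the payoffs of one three-player game. Here the payoffs are bounded, and the failure persists under every tightening within the size bound. A plan for all players removes the failure on the same games.

## 4 Related Work

The mixed-integer formulation of [2] was extended to multiplayer games in [3] and tightened in [1]. Spatial branch-and-bound for these games is studied in [4]. For two players, semidefinite relaxations are developed in [5] and sum-of-squares lower bounds are proved in [6]. The relaxation $\mathcal L$ is a standard local consistency polytope [7], and the gluing argument behind its upper bound is classical [8].

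Size lower bounds for linear descriptions go back to Yannakakis [9]. They are known for the correlation polytope [10, 11], for its graph versions [12], and for parameterized problems [13]. Theorem 4 uses the covering method of this literature.

Closest to Theorem 3 are the lifting theorems for linear programs [14, 15] and semidefinite programs [16]. Lee, Raghavendra, and Steurer [16, Theorem 1.8] consider the $M$-variable pattern matrix of a fixed function of sum-of-squares degree $d+2$. They bound its positive semidefinite rank between $\Omega((M/\log M)^{d/4})$ and $1+M^{1+d/2}$. A loss of this kind in the exponent cannot separate $m^{n-1}$ from $m^n$. Recent papers [17, 18] obtain exponential semidefinite lower bounds. We know of no earlier result that determines the ratio $n/2$, or that locates the size needed to beat it within a factor polynomial in $n$, $1/\varepsilon$, and $\log m$.

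Several ingredients are borrowed. From [14, 16] we take the plan of embedding a signed density at random and testing it against simple functions, which for semidefinite programs are low-degree matrix polynomials. Our determinant normalization is the optimal design argument of [19], and a related rescaling appears in [20]. The maps $\chi_\tau$ form a robust perfect hash family [21]. Lemma 1 is a small explicit instance of two known phenomena: marginal polytopes can have facets with more than two slack values [22], and such facets obstruct sum-of-squares certificates [23].

## 5 Limitations

Our bounds concern one game-independent relaxation in the worst case. They do not cover spatial branching or arbitrary cuts chosen after seeing the payoffs, and they do not contradict the running times reported in [1]. We ran no experiments.

The constant $C$ is large and has not been optimized. Theorem 3 applies to relaxations as large as CRM's only when $m$ exceeds a polynomial in $n$ and $1/\varepsilon$. We do not know the best exponent in Corollary 1, or whether the logarithmic factor is needed for large semidefinite blocks.

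## 6 Conclusion

Pairwise consistency reduces the gap of correlation plans to $n/2$ without additional bilinear terms. A game-independent linear or semidefinite relaxation that improves this by a fixed factor must have size $m^n$, up to a factor polynomial in $n$ and $\log m$. Substantially smaller programs with better worst-case bounds must therefore use the payoffs, branching, or other kinds of constraints.

# Appendix

## A Proofs of the Lemmas

### Proof of Lemma 1

We first construct a nonnegative $\varphi\in V$ that is not a sum of squares of elements of $V$.

Let $B_1=\{0,1,2\}$ and $B_2=\{0,1\}^2$ index the rows and columns of the matrix
$$\omega(0,q)=0,\qquad\omega(1,q)=q_1,\qquad\omega(2,q)=-q_2.$$
Let $B_3$ be the set of the 18 rectangles $c=\{p,p'\}\times\{q,q'\}$. Fix an ordering in each rectangle and write
$$\Delta_cH=H(p,q)-H(p,q')-H(p',q)+H(p',q').$$
Two $2\times2$ arrays with the same alternating sum differ by row and column constants. We can therefore choose $\xi,\xi'$ so that
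$$\varphi(p,q,c)=\omega(p,q)+\xi(p,c)+\xi'(q,c)$$
vanishes at three corners of $c$ and equals $|\Delta_c\omega|$ at the fourth. Taking $\xi,\xi'$ large on the rows and columns outside $c$ makes $\varphi\ge0$ everywhere.

Suppose that $\varphi=|h|^2$ for a vector-valued function $h=H(p,q)+H'(p,c)+H''(q,c)$. We have $\Delta_cH=\Delta_ch(\cdot,\cdot,c)$, and $h$ vanishes at three corners of $c$. Hence
$$|\Delta_cH|^2=|\Delta_c\omega|\quad\text{for every }c. \tag{2}$$
Applying (2) to rows $\{0,1\}$ and $\{0,2\}$ gives unit vectors $d_1,d_2$ such that
$$H(1,q)-H(0,q)=\text{const}+q_1d_1,\qquad H(0,q)-H(2,q)=\text{const}+q_2d_2.$$
Now apply (2) to rows $\{1,2\}$. Columns $(0,1)$ and $(1,0)$ give $d_1=d_2$. Columns $(0,0)$ and $(1,1)$ give $|d_1+d_2|^2=2$, a contradiction.

The sums of squares of elements of $V$ form a closed convex cone. Indeed, in an orthonormal basis of $V$, the trace of a Gram matrix equals the mean of the function it represents, so a convergent sequence of sums of squares has bounded Gram matrices. By separation, there is $\mu$ with $\mathbb E\mu h^2\ge0$ on $V$ and $\mathbb E\mu\varphi<0$. Adding a small positive constant and rescaling gives $\mathbb E\mu=1$.

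Rescale $\varphi$ so that $\mathbb E\mu\varphi=-3$. Write $\varphi=\varphi_1+\varphi_2+\varphi_3$ with $\varphi_g$ independent of coordinate $g$, and put $\psi_g=\varphi_g-\mathbb E\mu\varphi_g$. Then $\mathbb E\mu\psi_g=0$ and $\sum_g\psi_g=\varphi+3\ge3$. ∎

### Proof of Lemma 2

A uniformly random map is injective on a given triple with probability $2/9$. By Hoeffding's inequality, independent random maps violate the input condition with probability at most $k^3e^{-2t/81}$. This is less than one for large $C_0$.

In $\beta^\tau(a)$, only coordinate $\chi_\tau(i)$ depends on $a_i$, and $\psi_{\chi_\tau(i)}$ ignores that coordinate. Thus $f_i$ is independent of $a_i$. If $f_i(a)=1$ for all three $i\in J$, adding their inequalities gives
$$\sum_{\tau\in R_J}(\psi_1+\psi_2+\psi_3)(\beta^\tau(a))<3|R_J|,$$
contrary to Lemma 1.

Let $\mu_g$ be the average of $\mu$ over coordinate $g$. The indicator of any value of the other two coordinates lies in $V$ and equals its own square. Hence $\mu_g\ge0$, so $\mu_g$ is a probability density.

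For fixed $a$, the vectors $\beta^\tau(a)$ are independent and uniform. Averaging over the coordinates that $f_i$ ignores shows that $\mathbb E[\Theta(a)f_i(a)]$ is the probability that $f_i=1$ under the product density $\prod_\tau\mu_{\chi_\tau(i)}$. Under this density, the summands in Step 4 are independent, have mean zero, and are bounded by an absolute constant. Hoeffding's inequality bounds the probability that $f_i=0$ by $k^2e^{-c't}$, for an absolute $c'>0$. This is at most $\eta$ for large $C_0$. ∎

### Proof of Lemma 3

Put $K=\|\mu\|_\infty^t\ge1$ and $\theta_a=\Theta(a)+2\eta$. Then $|\theta_a|\le2K$.

**Step 1: Normalization.** Restrict the matrices to the span of their ranges. This can only decrease $r$, and there is nothing to prove if the span is zero. Choose a probability vector $p$ on $A$ that maximizes the determinant of $\bar Y=\sum_ap_aY_a$. Differentiating toward $Y_a$ gives $\operatorname{Tr}(\bar Y^{-1}Y_a)\le r$, so $Y_a\preceq r\bar Y$. After a congruence, we may assume
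$$0\preceq Y_a\preceq I,\qquad r\sum_ap_aY_a=I.$$
Let $G=\sum_a\theta_aY_a$ and $X=\max\{0,-\lambda_{\min}(G)\}$. The choice $y_a=rXp_a$ gives the required matrix inequality, and $\sum_ay_a=rX$. It remains to bound $\mathbb EX$.

**Step 2: An inequality at one profile.** For functions on $B^t$, let $E_{\tau,g}$ average over coordinate $g$ of factor $\tau$, and put
$$\Pi^\tau=\prod_{g=1}^3(I-E_{\tau,g}).$$
These are commuting orthogonal projections, and $\prod_\tau(I-\Pi^\tau)$ projects onto $V^{\otimes t}$. Given a vector-valued $h$, let $h_0$ be its coordinatewise projection onto $V^{\otimes t}$, and let $h_1=h-h_0$. Then
$$\mathbb E|h_1|^2\le\sum_\tau\mathbb E|\Pi^\tau h|^2.$$
Tensor powers of positive semidefinite forms are positive semidefinite, so $\mathbb E\mu^{\otimes t}|h_0|^2\ge0$. We also have
$$|h|^2=|h_0|^2+2\langle h,h_1\rangle-|h_1|^2,\qquad 2K|h||h_1|\le\eta|h|^2+\frac{K^2}{\eta}|h_1|^2.$$
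Together these give
$$\mathbb E(\mu^{\otimes t}+2\eta)|h|^2\ge\eta\,\mathbb E|h|^2-\frac{2K^2}{\eta}\sum_\tau\mathbb E|\Pi^\tau h|^2. \tag{3}$$

**Step 3: Summing over profiles.** The labels form $3t$ families, indexed by $(\tau,g)$. Say that a function of the labels has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ labels from every family. Degree is subadditive under multiplication, and $G$ has degree at most one.

Let $v$ be an $\mathbb R^r$-valued function of degree at most $D$. Take its orthogonal Efron–Stein decomposition $v=\sum_Sv_S$, where $v_S$ depends only on the labels in $S$ and has mean zero in each of them. If $v_S\ne0$, then $S$ contains at most $D$ labels from each family.

Let $\Pi_a^\tau$ be $\Pi^\tau$ acting on the three labels in $\beta^\tau(a)$. It retains exactly those $v_S$ for which $S$ contains all three. A profile is determined by its restrictions to the three groups, so for given $S$ and $\tau$ at most $D^3$ profiles have this property. Therefore
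$$\sum_a\sum_\tau\mathbb E|\Pi_a^\tau v|^2\le tD^3\,\mathbb E|v|^2.$$
For each $a$, fix all labels except the $3t$ that $a$ reads, and apply (3) to $h=Y_a^{1/2}v$. Average over the fixed labels, use $Y_a\preceq I$, and sum over $a$. With $\rho=\sum_aY_a$ and $\Lambda=2tK^2/\eta$, we obtain
$$\mathbb E\,v^\top Gv\ge\eta\,\mathbb E\,v^\top\rho v-\Lambda D^3\,\mathbb E|v|^2. \tag{4}$$

**Step 4: The smallest eigenvalue.** Fix an integer $D\ge1$ and put
$$s=2\Lambda D^3,\qquad\kappa=\frac{\eta}{2K},\qquad W=2K\rho+sI,\qquad Z=I-W^{-1/2}(G+sI)W^{-1/2}.$$
The matrix $W$ is deterministic, so $Z$ has degree at most one. Since $G\preceq2K\rho$, we have $Z\succeq0$ for every choice of labels.

By (4) and $\kappa\le1/2$, we have $\mathbb E\,v^\top(G+sI)v\ge\kappa\,\mathbb E\,v^\top Wv$ in degree at most $D$. Substituting $W^{-1/2}v$ for $v$ gives
$$\mathbb E\,v^\top Zv\le(1-\kappa)\,\mathbb E|v|^2\quad\text{for all }v\text{ of degree at most }D. \tag{5}$$
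If $v$ has degree at most $D-1$, then (5) applies to both $v$ and $Zv$. The Cauchy–Schwarz inequality for the form $(v,v')\mapsto\mathbb E\,v^\top Zv'$ yields
$$\mathbb E|Zv|^2=\mathbb E\,v^\top Z(Zv)\le(1-\kappa)\,(\mathbb E|v|^2)^{1/2}(\mathbb E|Zv|^2)^{1/2}.$$
Iterating $D$ times from each standard basis vector gives $\mathbb E\operatorname{Tr}Z^{2D}\le r(1-\kappa)^{2D}$.

If $X>s$, then $Z$ has an eigenvalue greater than one. By Markov's inequality,
$$\Pr[X>2\Lambda D^3]\le re^{-2\kappa D}.$$
Consequently,
$$\mathbb EX\le2\Lambda\sum_{D\ge0}\big((D+1)^3-D^3\big)\min\{1,re^{-2\kappa D}\}=O\big(\Lambda\kappa^{-3}\log^3(2r)\big).$$
Here $\Lambda\kappa^{-3}=16tK^5\eta^{-4}$. The gadget is fixed and $t=O(\log(k/\eta))$, so this quantity, together with the implied constant, is at most $(k/\eta)^{C_1}$ for an absolute $C_1$. ∎

## B Proofs of the Theorems

For a given $f$, write $\mathrm{opt}=\max_a\sum_if_i(a_{-i})$. Suppose that $x_{-i}$ and $x_{-j}$ have the same marginal $x_U$ on $U=N\setminus\{i,j\}$. Then both are marginals of the distribution $x_{-i}(a_{-i})x_{-j}(a_{-j})/x_U(a_U)$, where $0/0=0$. Since $f\ge0$, it follows that
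$$\langle f_i,x_{-i}\rangle+\langle f_j,x_{-j}\rangle\le\mathrm{opt}. \tag{6}$$

### Proof of Theorem 1

Each partner pair contributes at most $\mathrm{opt}$ by (6), and so does each remaining player. This proves the upper bound.

For the lower bound, fix a pair $i<j$ of non-partners and put $U=N\setminus\{i,j\}$. Give every player one bit. The only proper subsets of $N$ that contain $U$ are $U$, $-i$, and $-j$. Define plans on the bits as follows.

- The plan for $-i$ is uniform subject to even parity on $U$.
- The plan for $-j$ is uniform subject to odd parity on $U$.
- If $U\in\mathcal N$, its plan is uniform with even parity when $U$ is a child of $-i$, and with odd parity otherwise.
- Every other plan is uniform.

All marginals on sets not containing $U$ are uniform. This includes singletons, because $|U|\ge2$. Since $U$ is a child of at most one of $-i,-j$, all relations of $\mathcal T(\mathcal N)$ hold.

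Take the independent product of these constructions over all non-partner pairs. It uses at most $2^{n(n-1)/2}$ actions per player, and we give any other actions probability zero. Remove one player from each partner pair, leaving a set $I$ of $n-\nu(\mathcal N)$ players. For $i\in I$, let $f_i$ be the indicator of the support of $x_{-i}$, and let $f_i=0$ otherwise. The relaxed value is $|I|$. Any two players in $I$ require opposite parities in their own component, so $\mathrm{opt}=1$. ∎

### Proof of Theorem 2

(1) The only inequalities of $\mathcal L$ state that its entries are nonnegative. For $x\in\mathcal L$ and a proper subset $S$, the marginal of $x_{-i}$ on $S$ is the same for all $i\notin S$. These marginals satisfy the relations of every binary collection. Summing (6) over all pairs gives the bound $n/2$.

If $m\ge2n$, choose a prime $p$ with $n\le p\le m$, and identify $p$ actions of each player with $\mathbb F_p$. Let $f_i$ be the indicator of the equation
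$$\sum_{j\ne i}(i-j)a_j=i^2\quad\text{in }\mathbb F_p,$$
with $f_i=0$ if another action is used. For $a\in\mathbb F_p^n$, the players with $f_i=1$ are roots of $X^2-\sum_j(X-j)a_j$. For any other profile, at most one $f_i$ is nonzero. Hence $\mathrm{opt}\le2$.

Let $x_{-i}$ be uniform on the solutions of player $i$'s equation. All its coefficients are nonzero, so omitting any further player gives the uniform distribution. Thus $x\in\mathcal L$, and its value is $n$.

(2) The joint distribution in the definition of $\mathcal L_s$ has $\lceil m/s\rceil m^{n-1}$ entries. Draw from it, and replace the class by a uniformly random member. For every $i$, the marginal of the resulting profile on $A_{-i}$ is coordinatewise at least $x_{-i}/s$. Hence $\sum_i\langle f_i,x_{-i}\rangle\le s\cdot\mathrm{opt}$. The bound $n/2$ follows from $\mathcal L_s\subseteq\mathcal L$. ∎

### Proof of Theorem 3

For each $a$, fix a feasible preimage $(\zeta_a,Y_a^1,\dots,Y_a^\ell)$ of $e(a)$. Add the scalar block $Y_a^0=1$. Run Algorithm 1 with the parameters of Lemma 2 for $\eta=\varepsilon/5$.

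Apply Lemma 3 to each block $j$, obtaining weights $y_a^j$, and put
$$z_a=\Theta(a)+3\eta+\sum_{j=0}^\ell y_a^j.$$
Adding nonnegative weights preserves each repaired constraint, so $\sum_az_aY_a^j\succeq0$ for all $j$. Block $0$ and the extra $\eta$ give $\sum_az_a\ge\eta|A|>0$. Affine combinations preserve the equations of the relaxation. Therefore, for every choice of labels,
$$x=\frac{\sum_az_ae(a)}{\sum_az_a}\in\mathcal Q.$$

Take $C=3(C_1+1)$. Since $k/\eta\le(k/\varepsilon)^3$ and $w(\mathcal Q)\ge1$, the expected total repair is at most
$$2(k/\eta)^{C_1}w(\mathcal Q)\le(2\eta/k)|A|\le\eta|A|.$$
As $\mathbb E\Theta(a)=1$, it follows that $\mathbb E\sum_az_a\le(1+4\eta)|A|$. Since $z_a\ge\Theta(a)$ and $f_i\ge0$, Lemma 2 gives
$$\mathbb E\sum_az_a\sum_{i\le k}f_i(a)\ge(1-\eta)k|A|.$$
Hence some choice of labels satisfies
$$\sum_{i\le k}\langle f_i,x_{-i}\rangle\ge\frac{1-\eta}{1+4\eta}\,k\ge(1-\varepsilon)k.$$
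For this choice, as for every other, $\sum_if_i\le2$. ∎

### Proof of Corollary 1

Put $\sigma=(m^n/r)^{1/C}$. If $\sigma<6$, the lower bound follows because every gap is at least one. Otherwise, apply Theorem 3 with $\varepsilon=1/2$ and $k=\min\{n,\lfloor\sigma/2\rfloor\}$. The gap is at least $k/4\ge\min\{n,\sigma\}/12$.

For the upper bound, let $j=\lfloor r/(2m^{n-1})\rfloor$ and $s=\lceil m/j\rceil$. Then $\mathcal L_s$ has size at most $r$, and $s\le4m^n/r+1\le5m^n/r$. Apply Theorem 2. ∎

### Proof of Theorem 4

A plan for all players gives size $m^n$. For the converse, we use Yannakakis' theorem [9, 10] in the following form. If a polytope of positive dimension is the projection of a system with $r$ inequalities, then there are $r$ nonnegative functions on its vertices whose nonnegative combinations include every affine function that is nonnegative on the polytope. For $\mathcal P$, let $S_1,\dots,S_r\subseteq A$ be the supports of these functions.

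Assign an independent uniform bit $\xi_i(a_i)$ to every action of every player, and define
$$\varphi(a)=\mathbf 1[\xi_1(a_1)=\xi_2(a_2)=\xi_3(a_3)]\prod_{i\ge4}\xi_i(a_i).$$
For bits,
$$2\cdot\mathbf 1[\xi_1=\xi_2=\xi_3]=\mathbf 1[\xi_1=\xi_2]+\mathbf 1[\xi_1=\xi_3]+\mathbf 1[\xi_2=\xi_3]-1.$$
Hence $\varphi(a)$ is a linear function of $e(a)$, and its support is a union of sets $S_j$. Taking expected cardinalities gives
$$2^{1-n}m^n\le\sum_j|S_j|\Pr[S_j\subseteq\operatorname{supp}\varphi]. \tag{7}$$

We show that each summand is at most $2^{1-n}$. Let $S\subseteq A$ be nonempty. Form a graph on the actions of players $1,2,3$ used in $S$, joining actions that occur in a common profile of $S$.

A component with $s_1,s_2,s_3$ actions of the three players contains at most $s_1s_2s_3$ triples. Its bits all agree with probability $2^{1-s_1-s_2-s_3}\le1/4$. Since $s2^{-s}\le1/2$ for positive integers $s$, the product of these two quantities is also at most $1/4$. With $d$ components, the number of triples times the probability that every component has equal bits is therefore at most $d4^{-d}\le1/4$.

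A player $i\ge4$ with $s_i$ actions used in $S$ multiplies this bound by $s_i2^{-s_i}\le1/2$. Thus each summand in (7) is at most $2^{1-n}$, and $r\ge m^n$. ∎

### Proof of Theorem 5

Let $c=36^{-C}/8$. Designate one action of each of players $1,2,3$ as *exit*. The set $A'$ of profiles without exits has at least $m^n/8$ elements. Setting to zero all entries of $x\in\mathcal Q$ that involve an exit gives a relaxation for $A'$ with the same weighted size.

Apply Theorem 3 to this relaxation with $k=3$ and $\varepsilon=1/12$. We obtain $f_1,f_2,f_3$ and a point $x\in\mathcal Q$ with no exits such that $\sum_i\langle f_i,x_{-i}\rangle\ge11/4$. Each term is at most one because $\mathcal Q\subseteq\mathcal S$, so each is at least $3/4$. Extend $f_i$ by zero whenever another player exits. Then $f_1+f_2+f_3\le2$ on all of $A$.

Let $I_i(a_{-i})$ indicate that no player in $\{1,2,3\}\setminus\{i\}$ exits. For $i\ge4$, put $u_i=I_i$. For $i\le3$, put
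$$u_i(a)=(1-\delta)I_i(a_{-i})+\delta\cdot\begin{cases}3/4&\text{if }a_i\text{ is exit},\\ f_i(a_{-i})&\text{otherwise.}\end{cases}$$
At $x$, every action other than exit is a best response and yields at least $1-\delta$. Thus $x$ satisfies (1), which proves the second property.

Now take any feasible solution of Program $\mathbf T(\mathcal P)$, and let $\pi$ be a joint distribution with these marginals. Suppose that some player $i\le3$ avoids exit with positive probability. Then (1) gives $\mathbb E_\pi f_i\ge3/4$. In particular, the other two players also avoid exit with positive probability, so the same inequality holds for them. This gives $\mathbb E_\pi(f_1+f_2+f_3)\ge9/4$, a contradiction.

Hence all three players exit with probability one. Every $I_i$ then vanishes, and $v_i\le3\delta/4$ for all $i$. ∎
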